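# A Short Proof of Regret Optimality for KL-LCB Edge Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge cache that does not know its miss costs can learn them only by incurring misses. Quan, Eryilmaz and Shroff showed that a policy based on Kullback-Leibler lower confidence bounds (KL-LCB) does so with asymptotically optimal regret. The hardest part of their proof is a chain of almost-sure convergence results, which shows that the only suboptimal item stored for a significant time is the best one. We give a short, self-contained proof of their theorem that uses no almost-sure limits. It follows a single quantity, the smallest index in the cache, which on every sample path falls by at most $O(1/t)$ in slot $t$. Together with the pigeonhole principle and the Chernoff bound, this yields the exact regret constant for the unmodified policy. The proof also allows ties, and shows that items worse than the best suboptimal one are stored for a finite expected total time.**

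## I. Introduction

An edge cache saves the most by storing items that are both popular and expensive to fetch. When fetching costs are random with unknown means, storing an item also stops all observations of its cost. Quan, Eryilmaz and Shroff [1] formulated this problem and proposed the KL-LCB policy. Their main theorem [1, Theorem 2] bounds its regret by $(C^*+o(1))\log n$, where the explicit constant $C^*$ matches their lower bound.

To obtain the exact constant, one must know how long each optimal item is absent, and also *which item takes its place.* In [1], the second question is settled through six almost-sure lemmas (Lemmas 4–9 there). They determine the limits of the confidence bounds and the growth rates of the miss counts, which are then converted back into expectations. We show that none of these limits is needed. Our contributions are the following.

- We identify a deterministic property of the policy: the smallest cached index can fall only slowly. A counting argument based on it replaces the convergence analysis (see Section III).
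- We prove the main theorem of [1] from four short lemmas, with the Chernoff bound as the only imported concentration result (see Section V). The matching lower bound is included for completeness (see Section IV).
- The same proof gives more. Item values may be tied, and the regret from storing items worse than the best suboptimal one is $O(1)$ rather than $o(\log n)$ (see Section VI).

Related Works: To our knowledge, the argument of [1] is the only earlier proof of the theorem. The model is close to bandits with multiple plays, for which Anantharam, Varaiya and Walrand [2] extended the theory of Lai and Robbins [3]. A similar difficulty arises there. It is resolved for Thompson sampling in [4], and for KL-UCB in [5] by feeding the lower bound into the upper-bound proof. Optimal constants are also known for a round-robin policy [6] and under matroid constraints [7], [8]. These learners may choose a new feasible set in each round, whereas a cache can admit only the requested item.

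Several of our ingredients are borrowed. Lemmas 1 and 2 adapt the two standard estimates for KL-UCB [9], [10, Ch. 10], versions of which appear in [1, Appendix C]. The regret decomposition is the usual one for multiple plays [5], and the lower-bound proof follows the method of [11]. Arguments over time windows of length proportional to $t$ go back to [2], [3]. The smallest cached priority is also tracked by the GreedyDual-Size policy [12]. The closest idea to ours is in the proof of [1, Lemma 8]: an index decays slowly, while $O(\log t)$ misses restore it. There it is applied item by item, after convergence has been established. Our new step is a pathwise bound for the smallest index, combined with the pigeonhole principle for the best $K+1$ items.

## II. Problem Formulation

This section recalls the model of [1], decomposes the regret, and lists the standard facts that we use.

### A. System Model

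There are $N$ unit-size items, labeled $1,\dots,N$, and a cache of capacity $K$, where $1\le K<N$. The requests $R_1,R_2,\dots$ are independent, with $\mathbb P[R_t=i]=p_i>0$. Let $A_t$ be the cache content at the end of slot $t$. The initial content $A_0$ is any set of at most $K$ items. There is no prefetching, so $A_t\subseteq A_{t-1}\cup\{R_t\}$.

The request in slot $t$ is a hit if $R_t\in A_{t-1}$, and a miss otherwise. A hit costs $c_0$. A miss of item $i$ costs $c_2$ with probability $q_i$ and $c_1$ otherwise. The costs $c_2>c_1>c_0\ge0$ are known to the policy, while $p_i$ and $q_i$ are not. We take $0<q_i<1$, and treat the endpoints in Section VI-B.

We draw the miss costs in advance. Each item $i$ has its own sequence of independent Bernoulli($q_i$) variables, independent of everything else, and its $s$-th miss costs $c_2$ exactly when the $s$-th variable equals 1. Let $\bar q_{i,s}$ be the mean of the first $s$ variables.

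### B. Regret and Its Decomposition

Put $\gamma(x)=c_1-c_0+(c_2-c_1)x$ and $\gamma_i=\gamma(q_i)$. The *value* of item $i$ is $v_i=p_i\gamma_i$, the expected saving per slot from storing it. Label the items so that $v_1\ge\dots\ge v_N$, and write $v=v_{K+1}$. The regret against always storing items $1,\dots,K$ is

$$Regret(n)=\sum_{t=0}^{n-1}\mathbb E\Big[\sum_{i\le K}v_i-\sum_{i\in A_t}v_i\Big].$$

Let $T_i^{\rm in}(n)$ and $T_i^{\rm out}(n)$ count the slots $t\le n$ with $i\in A_{t-1}$ and $i\notin A_{t-1}$, respectively. Let $T_i^{\rm miss}(n)$ count the misses of $i$ up to slot $n$. Since $R_t$ is independent of $A_{t-1}$, we have $\mathbb E[T_i^{\rm miss}(n)]=p_i\,\mathbb E[T_i^{\rm out}(n)]$. Writing each $v_i$ as $(v_i-v)+v$ therefore gives

$$Regret(n)=\sum_{i\le K}\frac{v_i-v}{p_i}\,\mathbb E[T_i^{\rm miss}(n)]+\sum_{t=0}^{n-1}\mathbb E[g(A_t)],\tag{1}$$

where

$$g(A)=v\,(K-|A|)+\sum_{j\in A,\ j>K}(v-v_j)\in[0,Kv].$$

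Note that $g(A)>0$ exactly when $A$ is not full or contains an item of value less than $v$.

### C. Standard Facts

Let $D(y,x)=y\log\frac yx+(1-y)\log\frac{1-y}{1-x}$, with the usual conventions at 0 and 1. This function is convex in $x$. For $x\le y$, it is nondecreasing in $y$ and nonincreasing in $x$.

Let $\bar x_s$ be the mean of $s$ independent Bernoulli($q$) variables. The Chernoff bound [13, Theorem 1] states that $e^{-sD(z,q)}$ bounds $\mathbb P[\bar x_s\ge z]$ when $q\le z\le1$, and bounds $\mathbb P[\bar x_s\le z]$ when $0\le z\le q$. Hence, for $\epsilon,r>0$,

$$\sum_{s\ge1}\mathbb P\big[|\bar x_s-q|\ge\epsilon\big]<\infty,\tag{2}$$

$$\mathbb P\big[\bar x_s\ge q,\ sD(\bar x_s,q)\ge r\big]\le e^{-r}.\tag{3}$$

For (3), take the least $z\in[q,1]$ with $sD(z,q)\ge r$. If there is none, the event is empty.

## III. Motivations and Challenges

### A. Key Challenge: The Second Term of the Regret

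The first term of (1) can be bounded much as in the analysis of KL-UCB, and it already accounts for all of $C^*\log n$. The second term must therefore be $o(\log n)$. A bound on the misses of the optimal items gives only $O(\log n)$, because it does not say what is stored while they are absent.

### B. Our Approach: Following the Smallest Cached Index

The policy gives each item an index, which is a cautious estimate of its value. Suppose the cache holds an item of value less than $v$ in slot $t$. Unless that item is overestimated, the smallest cached index is then noticeably below $v$. This quantity falls slowly, so it was also below $v$ throughout a window of length proportional to $t$.

The best $K+1$ items cannot all fit in the cache, so they incur linearly many misses in this window. They must then be discarded about equally often, each time with an index noticeably below their value. But an item can be discarded in this way only about $\log t$ times before its estimate becomes too accurate. Section V makes this argument precise.

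## IV. Regret Lower Bound

Let $\theta_i$ solve $p_i\gamma(\theta_i)=v$, that is,

$$\theta_i=\frac{p_{K+1}\gamma_{K+1}-p_i(c_1-c_0)}{p_i(c_2-c_1)}.$$

Define

$$\mathcal S=\{i\le K:\ p_i(c_1-c_0)<v<v_i\},\qquad C^*=\sum_{i\in\mathcal S}\frac{p_i\gamma_i-p_{K+1}\gamma_{K+1}}{p_i\,D(q_i,\theta_i)}.$$

Thus $i\in\mathcal S$ exactly when $0<\theta_i<q_i$. In [1] the values are assumed distinct. The condition $v<v_i$ is then automatic, and $\mathcal S$ and $C^*$ are the set and the constant of that paper.

A policy is *uniformly good* if its regret is $o(n^\alpha)$ on every instance, for every $\alpha>0$.

**Theorem 1** ([1, Theorem 1])**.** *Every uniformly good policy satisfies*

$$\liminf_{n\to\infty}\frac{Regret(n)}{\log n}\ge C^*.$$

A proof is given in Appendix A. The upper bound does not rely on it.

## V. Asymptotic Optimality of the KL-LCB Policy

We first describe the policy, and then state and prove the main theorem.

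### A. KL-LCB Based Edge Caching Policy

Let $f(t)=1+t(\log t)^2$ and $\ell(t)=\log f(t)$. Then $\ell$ is increasing on $[1,\infty)$, $\ell(t)/\log t\to1$, and $\sum_t1/f(t)<\infty$.

Let $\hat p_i(t)$ be the fraction of the first $t$ requests that are for item $i$. With $s=T_i^{\rm miss}(t)$, put $\hat q_i(t)=\bar q_{i,s}$ and

$$\tilde q_i(t)=\min\{x\in[0,1]:\ sD(\hat q_i(t),x)\le\ell(t)\}.\tag{4}$$

Both are 0 when $s=0$, and always $\tilde q_i(t)\le\hat q_i(t)$. We use the closed interval in (4) so that the minimum is attained. The *index* of item $i$ in slot $t$ is

$$I_i(t)=\hat p_i(t)\,\gamma(\tilde q_i(t)).$$

> **KL-LCB policy.** On a hit, leave the cache unchanged. On a miss in slot $t$, fetch the requested item and add it to the items held. If $K+1$ items are now held, *discard* one with the smallest index $I_k(t)$.

This is Algorithm 2 of [1] when ties are resolved against the requested item. Our proof works for any tie-breaking rule. The word "discard" covers both evicting a stored item and declining to store the fetched one.

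### B. Regret Upper Bound and Asymptotic Optimality

**Theorem 2** ([1, Theorem 2])**.** *The KL-LCB policy satisfies*

$$\limsup_{n\to\infty}\frac{Regret(n)}{\log n}\le C^*.$$

In particular, the policy is uniformly good, so Theorem 1 gives $Regret(n)/\log n\to C^*$.

### C. Proof of Theorem 2

For $t\ge1$, define the *threshold*

$$m(t)=\begin{cases}\min_{k\in A_t}I_k(t),&|A_t|=K,\\[2pt] 0,&|A_t|<K.\end{cases}$$

Two properties follow directly from the policy.

**(P1)** An item enters by a miss and leaves by a discard, so its misses and discards alternate. In any interval of slots, its misses therefore outnumber its discards by at most one. Also, $T_i^{\rm miss}(t)$ takes different values at different discards of $i$.

**(P2)** If item $i$ is discarded in slot $t$, then $I_i(t)\le m(t)$ and $I_i(t)\le\max_{j>K}I_j(t)$. The second bound holds because one of the $K+1$ items compared has a label greater than $K$.

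Let $W_i(w,n)$ be the number of slots $t\le n$ in which item $i$ is discarded with $I_i(t)\le w$. The first lemma says that an item is seldom discarded with an index below its value.

**Lemma 1.** *Let $0<x<y<q_i$ and $0<w<p_i\gamma(x)$. There is a random variable $Z\ge0$ with $\mathbb E[Z]<\infty$ such that*

$$W_i(w,n)\le\frac{\ell(n)}{D(y,x)}+Z\qquad\text{for all }n\ge1.$$

Suitable $x$ and $y$ exist whenever $0<w<v_i$. The second lemma says that an index is seldom above the value.

**Lemma 2.** *If $w>v_j$, then $\sum_{t\ge1}\mathbb P[I_j(t)>w]<\infty$.*

These two estimates are proved in Appendices B and C. The next lemma is the deterministic property behind our argument.

**Lemma 3.** *There is a constant $\kappa>0$ such that, on every sample path, $m(t-1)\le m(t)+\kappa/t$ for all $t\ge2$.*

Lemmas 1 and 3 imply that the threshold is seldom below $v$.

**Lemma 4.** *If $0<w<v$, then $\sum_{t\ge1}\mathbb P[m(t)\le w]<\infty$.*

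Lemmas 3 and 4 are proved in Appendices D and E.

*Proof of Theorem 2.* Consider the first term of (1). Only items with $v_i>v$ contribute. For such an item, choose $\max\{\theta_i,0\}<x<y<q_i$, and then choose $w$ with $v<w<p_i\gamma(x)$. By (P2), a discard of $i$ with $I_i(t)>w$ requires $I_j(t)>w$ for some $j>K$. Hence (P1) gives

$$T_i^{\rm miss}(n)\le1+W_i(w,n)+\sum_{j>K}\sum_{t\le n}\mathbf 1\big(I_j(t)>w\big).$$

By Lemmas 1 and 2,

$$\limsup_{n\to\infty}\frac{\mathbb E[T_i^{\rm miss}(n)]}{\log n}\le\frac1{D(y,x)}.$$

Let $x\downarrow\max\{\theta_i,0\}$ and $y\uparrow q_i$. The right side tends to $1/D(q_i,\theta_i)$ if $\theta_i>0$, and to 0 if $\theta_i\le0$. So the first term of (1) is at most $(C^*+o(1))\log n$.

For the second term, choose a new level $w\in(0,v)$ above every value $v_j$ that is less than $v$. If $g(A_t)>0$, then either $m(t)=0$, or $m(t)\le I_j(t)$ for some cached item $j$ with $v_j<v$. By Lemmas 4 and 2,

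$$\sum_{t\ge1}\mathbb P[g(A_t)>0]\le\sum_{t\ge1}\mathbb P[m(t)\le w]+\sum_{j:\,v_j<v}\ \sum_{t\ge1}\mathbb P[I_j(t)>w]<\infty.\tag{5}$$

Since $g\le Kv$, the second term of (1) is bounded in $n$. □

## VI. Discussion and Generalization

### A. Finite Storage Time for Inferior Items

By (5), every item with $v_j<v$ has $\sup_n\mathbb E[T_j^{\rm in}(n)]<\infty$. When the values are distinct, $g(A)=0$ means that $A$ consists of $K$ of the first $K+1$ items. In that case (5) gives

$$0\le\sum_{i\le K}\mathbb E[T_i^{\rm out}(n)]-\mathbb E[T_{K+1}^{\rm in}(n)]=O(1).$$

This sharpens [1, Lemma 3], where the ratio of these two quantities is shown to tend to 1.

### B. Deterministic Miss Costs

Theorem 2 remains true when some $q_i$ equal 0 or 1. For such an item $\tilde q_i(t)\le q_i$. Thus $I_i(t)>w>v_i$ forces $\hat p_i(t)>w/\gamma_i>p_i$, and Lemma 2 follows from (2).

If $q_i=1$, Lemma 1 holds as written. If $q_i=0$, then $i\notin\mathcal S$, and $I_i(t)\le w<v_i$ forces $\hat p_i(t)\le w/\gamma(0)<p_i$. By (2), the conclusion of Lemma 1 then holds for every $w<v_i$ with no logarithmic term. The rest of the proof goes through with this bound.

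## VII. Conclusion

The optimality of KL-LCB caching follows from two standard confidence estimates and two facts about the cache: its smallest index falls slowly, and it cannot hold all of the best $K+1$ items. The limiting behavior of the individual indices need not be determined. The argument also shows that, up to a bounded amount, the regret is the cost of replacing optimal items by a best suboptimal one.

## Appendix A: Proof of Theorem 1

Fix $i\in\mathcal S$ and $x\in(0,\theta_i)$, avoiding the finitely many $x$ for which $p_i\gamma(x)$ equals another value. Primes refer to the instance in which $q_i$ is replaced by $x$, so that $v_i'=p_i\gamma(x)<v$.

A cache that contains $i$ omits one of the other items among $1,\dots,K+1$, and that item has value at least $v$. This observation and (1) give, respectively,

$$Regret'(n)\ge(v-v_i')\,\mathbb E'[T_i^{\rm in}(n)],\qquad Regret(n)\ge(v_i-v)\,\mathbb E[T_i^{\rm out}(n)].$$

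Let $G=\{T_i^{\rm in}(n)\ge n/2\}$ and $\alpha\in(0,1)$. For a uniformly good policy, Markov's inequality yields $\mathbb P[G]\to1$, and $\mathbb P'[G]\le n^{\alpha-1}$ for large $n$.

The two instances differ only in the cost distribution at a miss of $i$. By the chain rule, the relative entropy between the two laws of the history up to slot $n$ equals $\mathbb E[T_i^{\rm miss}(n)]\,D(q_i,x)$. Relative entropy cannot increase when the history is replaced by the indicator of $G$. Hence

$$\mathbb E[T_i^{\rm miss}(n)]\,D(q_i,x)\ge D(\mathbb P[G],\mathbb P'[G])\ge\mathbb P[G]\log\frac1{\mathbb P'[G]}-\log2\ge(1-\alpha-o(1))\log n.$$

Letting $\alpha\downarrow0$ and $x\uparrow\theta_i$ gives $\liminf_n\mathbb E[T_i^{\rm miss}(n)]/\log n\ge1/D(q_i,\theta_i)$. Substitute this into (1), whose terms are all nonnegative. □

## Appendix B: Proof of Lemma 1

Let

$$Z=1+\#\{t\ge1:\hat p_i(t)\le w/\gamma(x)\}+\#\{s\ge1:\bar q_{i,s}<y\}.$$

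Since $w/\gamma(x)<p_i$ and $y<q_i$, (2) gives $\mathbb E[Z]<\infty$.

By (P1), the discards counted by $W_i(w,n)$ have distinct slots $t$ and distinct sample sizes $s=T_i^{\rm miss}(t)$. So all but at most $Z$ of them satisfy

$$s\ge1,\qquad\hat p_i(t)>w/\gamma(x),\qquad\hat q_i(t)\ge y.$$

For such a discard, $I_i(t)\le w$ forces $\tilde q_i(t)<x$. By the monotonicity of $D$ and by (4),

$$sD(y,x)\le sD(\hat q_i(t),\tilde q_i(t))\le\ell(t)\le\ell(n).$$

At most $\ell(n)/D(y,x)$ positive integers $s$ satisfy this inequality. □

## Appendix C: Proof of Lemma 2

Choose $y\in(q_j,1)$ with $p_j\gamma(y)<w$. If $I_j(t)>w$, then $\hat p_j(t)>w/\gamma(y)$ or $\tilde q_j(t)>y$. The probabilities of the first event are summable by (2).

In the second event, (4) shows that some $s\ge1$ has $\bar q_{j,s}>y$ and $sD(\bar q_{j,s},y)>\ell(t)$. The function $z\mapsto D(z,q_j)-D(z,y)$ is affine and increasing, and equals $D(y,q_j)$ at $z=y$. Therefore

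$$sD(\bar q_{j,s},q_j)\ge\ell(t)+sD(y,q_j).$$

By (3) and a union bound over $s$,

$$\mathbb P[\tilde q_j(t)>y]\le\frac1{f(t)}\sum_{s\ge1}e^{-sD(y,q_j)},$$

which is summable in $t$. □

## Appendix D: Proof of Lemma 3

If $|A_{t-1}|<K$, then $m(t-1)=0\le m(t)$. Otherwise, $A_t$ consists of $K$ items with the largest indices in $A_{t-1}\cup\{R_t\}$, so $m(t)\ge\min_{k\in A_{t-1}}I_k(t)$. It thus suffices to show that $I_k(t-1)\le I_k(t)+\kappa/t$ for each $k\in A_{t-1}$.

Such an item is not missed in slot $t$. Its sample size $s$ and sample mean $\hat q$ are therefore the same in slots $t-1$ and $t$. Put $\lambda=\ell(t-1)/\ell(t)\in[0,1]$. By convexity and $D(\hat q,\hat q)=0$,

$$sD\big(\hat q,\ \lambda\tilde q_k(t)+(1-\lambda)\hat q\big)\le\lambda\,sD(\hat q,\tilde q_k(t))\le\ell(t-1).$$

So (4) gives

$$\tilde q_k(t-1)\le\lambda\tilde q_k(t)+(1-\lambda)\hat q\le\tilde q_k(t)+(1-\lambda).$$

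Also, $\hat p_k(t-1)\le\hat p_k(t)+1/t$. On $[0,1]$, both $\gamma$ and its slope lie between 0 and $c_2$. It follows that

$$I_k(t-1)-I_k(t)\le c_2\Big(\frac1t+\frac{\ell(t)-\ell(t-1)}{\ell(t)}\Big).$$

The right side is deterministic. It is $O(1/t)$ because $\ell(t)\ge\ell(2)>0$ and

$$u\,\ell'(u)=\frac{u(\log u)^2+2u\log u}{1+u(\log u)^2}$$

is bounded on $[1,\infty)$. □

## Appendix E: Proof of Lemma 4

Fix $w'\in(w,v)$, and choose $\rho\in(0,1)$ with $\kappa\rho/(1-\rho)\le w'-w$. Let $J_t$ be the set of slots $u$ with $(1-\rho)t<u\le t$, so that $|J_t|\ge\rho t$. Let $X_t$ be the total number of misses of items $1,\dots,K+1$ during $J_t$.

*A low threshold forces $X_t$ to be small.* Suppose $m(t)\le w$. By Lemma 3, every $u\in J_t$ satisfies

$$m(u)\le m(t)+\kappa\,\frac{t-u}{u}\le w'.$$

By (P2), every discard during $J_t$ then has index at most $w'$. Since $w'<v_i$ for all $i\le K+1$, (P1) and Lemma 1 give

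$$X_t\le\sum_{i\le K+1}\big(1+W_i(w',t)\big)\le B\,\ell(t)+Z'.\tag{6}$$

Here the constant $B$ and the integrable random variable $Z'\ge0$ do not depend on $t$.

*$X_t$ is unlikely to be small.* At the start of every slot, at least one of the items $1,\dots,K+1$ is absent from the cache. Given the past, each slot of $J_t$ therefore adds 1 to $X_t$ with probability at least $p=\min_ip_i$. Put $\beta=p\rho/2$. Conditioning slot by slot gives

$$\mathbb E[2^{-X_t}]\le(1-p/2)^{\rho t}\le e^{-\beta t},$$

and Markov's inequality yields $\mathbb P[X_t\le\beta t]\le(2/e)^{\beta t}$.

For all large $t$ we have $B\,\ell(t)\le\beta t/2$, and then (6) implies

$$\mathbb P[m(t)\le w]\le(2/e)^{\beta t}+\mathbb P[Z'>\beta t/2].$$

The first term is summable in $t$, and the second sums to at most $2\,\mathbb E[Z']/\beta$. □
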